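# Utility based hedging of unbounded claims: a sharp elasticity condition and a corrected dual problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor is short a contingent claim in a locally bounded semimartingale market with an equivalent local martingale measure. The utility function is finite on the real line, continuously differentiable and strictly concave, and satisfies the Inada and reasonable asymptotic elasticity conditions. Owen solved the hedging problem for bounded claims. We show that an optimal terminal wealth exists, in every such market and for every claim with a finite and nontrivial value function, if and only if the elasticity condition at −∞ holds in a translation uniform sense. In that case an almost surely finite optimizer is the terminal value of a stochastic integral, to which every maximizing sequence converges in the semimartingale topology. Suppose also that a single portfolio gives finite expected utility at every initial capital, as is automatic for exponential or power losses. Then the duality theory holds over martingale measures, once the dual problem is corrected by the smallest bubble that such a portfolio carries. Without the correction there can be a duality gap.

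## 1. Introduction and statement of results

This paper concerns an investor who has sold a contingent claim $B$, may finish in debt, and trades to maximize expected utility. We ask how much of the theory survives when no bound and no moment condition is placed on $B$.

Without a claim, the problem was solved in [10] for positive wealth and in [16] for utility functions on the real line. Owen [13, Theorem 1.1] added a bounded claim and suggested that boundedness could be relaxed. Each later extension known to us restricts the size of $B$. For exponential utility, [7] absorbs the claim into a change of measure, which requires an exponential moment. Owen and Žitković [14] place $B$ between the terminal values of two portfolios, the upper one being a martingale under all martingale measures of finite entropy. Biagini, Frittelli and Grasselli [5] assume that $E[U(-(1+\varepsilon)B^+)]>-\infty$ for some $\varepsilon>0$; see also [12]. Biagini and Černý [4] take $B$ in the Orlicz space associated with $U$. Rásonyi [15] obtains an optimal strategy, without a duality theory, when $B$ is integrable under every martingale measure of finite entropy. The articles [4, 5, 15] also allow nonsmooth utilities and prices that are not locally bounded, which we do not pursue.

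Here we replace conditions on the size of $B$ by finiteness of the value function. This is part of Owen's conclusion, so it cannot be weakened. Two new features appear. Reasonable asymptotic elasticity is no longer sufficient, and we find the exact condition that replaces it. Also, the investor may be forced to hedge with a strict local martingale, and the resulting cost enters the dual problem.

Throughout, $U:\mathbb R\to\mathbb R$ is strictly concave and continuously differentiable, is normalized by $U(0)>0$, and satisfies $U'(-\infty)=\infty$ and $U'(\infty)=0$. It also has reasonable asymptotic elasticity:
$$
AE_{-\infty}(U):=\liminf_{x\to-\infty}\frac{xU'(x)}{U(x)}>1,\qquad AE_{+\infty}(U):=\limsup_{x\to\infty}\frac{xU'(x)}{U(x)}<1. \tag{1}
$$
Put $I=(U')^{-1}$ and $V(y)=\sup_x[U(x)-xy]$, so that $V'=-I$. We use the conventions $I(0)=\infty$, $V(0)=U(\infty)$ and $0\cdot\infty=0$.

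A *market* is a locally bounded $\mathbb R^d$-valued semimartingale $S$ on a filtered space $(\Omega,\mathcal F_T,(\mathcal F_t)_{0\le t\le T},P)$ satisfying the usual conditions, with $\mathcal M^e\neq\emptyset$. Here $\mathcal M^e$ and $\mathcal M^a$ are the sets of equivalent and of absolutely continuous local martingale measures. A predictable $S$-integrable process $H$ is *admissible* if $H\cdot S$ is bounded below by a constant. The claim $B$ is any real-valued $\mathcal F_T$-measurable random variable. Write
$$
\mathcal K=\{(H\cdot S)_T: H\text{ admissible}\},\qquad \mathcal K(x)=\{X\in\mathcal K: U(x+X-B)^-\in L^1\}.
$$

We use the domain of optimization of [13, 16]. Thus $\mathcal X_U(x)$ consists of the $(-\infty,\infty]$-valued random variables $X$ for which $U(x+X-B)$ is the $L^1$ limit of integrable random variables $U(F_k)$, with $F_k\le x+X_k-B$ and $X_k\in\mathcal K$. The primal problem is
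$$
u(x):=\sup_{X\in\mathcal X_U(x)}E[U(x+X-B)]=\sup_{X\in\mathcal K(x)}E[U(x+X-B)]. \tag{2}
$$
The two suprema agree by truncation from above, and $\sup\emptyset=-\infty$. A sequence in $\mathcal K(x)$, or a corresponding sequence of portfolios, is *maximizing* if its expected utilities tend to $u(x)$. Our basic assumption is
$$
u(x)>-\infty\ \text{ for all }x,\qquad u(x_0)<U(\infty)\ \text{ for some }x_0. \tag{3}
$$
Since $u$ is concave, it is then finite everywhere.

The elasticity in (1) measures a loss from the wealth level $0$. To measure it from an arbitrary level $b$, define the *uniform asymptotic elasticity*
$$
AE^*_{-\infty}(U):=\lim_{n\to\infty}\ \inf\Big\{\frac{(a-b)U'(a)}{U(a)}:\ a\le b-n,\ \ U(a)\le-n\big(1+|U(b)|\big)\Big\}. \tag{4}
$$
Concavity and the choice $b=0$ give $1\le AE^*_{-\infty}(U)\le AE_{-\infty}(U)$.

**THEOREM 1.1.** *Assume (3) and one of the following:*

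*(a) $AE^*_{-\infty}(U)>1$;*

*(b) $U((1+\varepsilon)(X-B))^-\in L^1$ for some $X\in\mathcal K$ and $\varepsilon>0$.*

*Then, for every $x\in\mathbb R$:*

*(i) Problem (2) has a unique solution $\hat X(x)\in\mathcal X_U(x)$. For every maximizing sequence $(X_n)$, we have $U(x+X_n-B)\to U(x+\hat X(x)-B)$ in $L^1$.*

*(ii) Suppose that $\hat X(x)<\infty$ a.s., as is always the case if $U(\infty)=\infty$. Then $\hat X(x)=(\hat H\cdot S)_T$ for a predictable $S$-integrable process $\hat H$ such that $H^n\cdot S\to\hat H\cdot S$ in the semimartingale topology for every maximizing sequence $(H^n)$.*

For the dual theory, call the elements of $\mathcal D:=\bigcap_x\mathcal K(x)$ *hedges*. By concavity, the variable $X$ in (b) is a hedge. Moreover, $\mathcal K(x)=\mathcal D$ for every $x$ whenever
$$
\limsup_{x\to-\infty}\frac{U(x-1)}{U(x)}<\infty. \tag{5}
$$
Suppose that (3) holds and that a hedge exists. For $Y\in L^1_+$ define
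$$
\Phi(Y):=\sup_{X\in\mathcal D}E[V(Y)+Y(X-B)]. \tag{6}
$$
Each integrand dominates the integrable variable $U(X-B)$. Admissible integrals are supermartingales under every $Q\in\mathcal M^a$ by [1]. Hence
$$
\beta(Q):=\inf_{X\in\mathcal D}\big(-E_Q[X]\big)
$$
lies in $[0,\infty)$. In the language of [6], it is the smallest bubble that a hedge carries under $Q$. Our dual problem is
$$
v(y):=\inf_{Q\in\mathcal M^a}\Phi\Big(y\frac{dQ}{dP}\Big)=\inf_{Q\in\mathcal M^a}\Big\{E\Big[V\Big(y\frac{dQ}{dP}\Big)-y\frac{dQ}{dP}B\Big]-y\beta(Q)\Big\},\qquad y>0. \tag{7}
$$
Deleting $\beta$ gives the dual problem of [13]. Let $\mathcal M_\Phi=\{Q\in\mathcal M^a:\Phi(dQ/dP)<\infty\}$.

**THEOREM 1.2.** *Assume the hypotheses of Theorem 1.1 and that a hedge exists, which is automatic under (b) or (5). Then:*

*(i) The functions $u$ on $\mathbb R$ and $v$ on $(0,\infty)$ are finite, continuously differentiable and conjugate to each other. The function $u$ is strictly concave and has reasonable asymptotic elasticity, $v$ is strictly convex, and*
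$$u'(-\infty)=\infty,\quad u'(\infty)=0,\quad v'(0)=-\infty,\quad v'(\infty)=\infty.$$

*(ii) For each $y>0$, problem (7) has exactly one minimizer $Q_y$, which depends continuously on $y$ in variation norm. Moreover, $Q_y\in\mathcal M_\Phi$, and $Q\ll Q_y$ for every $Q\in\mathcal M_\Phi$.*

*(iii) If $y=u'(x)$, then $x+\hat X(x)-B=I(y\,dQ_y/dP)$.*

*(iv) If $y=u'(x)$, then*
$$
\begin{aligned}
v'(y)&=E_{Q_y}\big[V'(y\,dQ_y/dP)-B\big]-\beta(Q_y),\\
u'(x)&=E\big[U'(x+\hat X(x)-B)\big],\\
\big(x-\beta(Q_y)\big)u'(x)&=E\big[(x+\hat X(x))\,U'(x+\hat X(x)-B)\big].
\end{aligned}
$$

*(v) If $\mathcal M_\Phi\cap\mathcal M^e\ne\emptyset$ and $y=u'(x)$, then $Q_y\sim P$ and Theorem 1.1(ii) applies. The process $\hat H\cdot S$ is a supermartingale under every $Q\in\mathcal M_\Phi$. It is a $Q_y$-martingale if and only if $\beta(Q_y)=0$.*

The conditions on the utility function cannot be improved.

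**THEOREM 1.3.** *Let $U$ satisfy the standing assumptions.*

*(i) Problem (2) has a solution in every market, for every claim satisfying (3) and every $x$, if and only if $AE^*_{-\infty}(U)>1$.*

*(ii) It has in all these cases a unique solution, of the form $x+\hat X(x)-B=I(y\,dQ/dP)$ with $y>0$ and $Q\in\mathcal M^a$, if and only if $AE^*_{-\infty}(U)>1$ and (5) holds.*

**REMARKS 1.4.** (i) Condition (a) holds if $|U|^\theta$ is convex on a half-line $(-\infty,x_1]$, with $\theta\in(0,1)$ and $U(x_1)<0$. Indeed, for $a<b':=b\wedge x_1$, convexity gives
$$
\frac{(b-a)U'(a)}{|U(a)|}\ge\frac1\theta\Big(1-\Big|\frac{U(b')}{U(a)}\Big|^\theta\Big),
$$
so $AE^*_{-\infty}(U)\ge1/\theta$. In particular, (a) and (5) both hold if, near $-\infty$, $U$ is a positive affine transform of $-e^{-\gamma x}$ with $\gamma>0$, or of $-|x|^p$ with $p>1$. For these utilities, Theorems 1.1 and 1.2 require only that $-\infty<u(x_0)<U(\infty)$ at one point. Example 4.1 shows that (a) does not follow from (1).

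(ii) The conclusions of [13, Theorem 1.1] hold without the correction exactly when $\beta(Q_y)=0$ for all $y$. Necessity follows from Theorem 1.2(iv). Sufficiency holds because the uncorrected objective dominates $\Phi$ and then agrees with it at $Q_y$. If $0$ is a hedge, then $\beta\equiv0$. Thus Owen's theorem is contained in case (b) with $X=0$. Example 4.2 shows that the correction is needed even for exponential utility.

(iii) If $S$ is a nonnegative stock and $B=(S_T-K)^+$, then (b) holds with $X=S_T-S_0$, and $\beta(Q)\le E_Q[S_0-S_T]$. Unlike [13, Remark 1.2(ii)], we do not need $S$ to be a true martingale under the measures in $\mathcal M^e$.

(iv) The proofs of Theorem 1.1 and Theorem 1.2(i)–(iii) use only two properties of the class of admissible portfolios. It is convex, and it contains every predictable $S$-integrable $L$ such that
$$
L\cdot S\ge\min(H\cdot S,K\cdot S)-c \tag{8}
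$$
for some $H,K$ in the class and some constant $c$. These results therefore hold for any such class, with $\mathcal K$, $\mathcal X_U(x)$ and $\Phi$ built from it. By [1] and Fatou's lemma, the permissible portfolios of [14] form such a class.

(v) Testing dual variables only against positions of finite utility, as in (6), is related to the effective market completions of [4]. The supermartingale property goes back to [17], and we deduce it from approximation in the manner of [3]. Our proof of Theorem 1.1(ii) adapts the switching arguments of [8, Section 4]. For related convergence results with positive wealth, see [9].

## 2. Measuring elasticity from a random level of wealth

For $y\ge0$ and $b\in\mathbb R$, let
$$
D(y,b):=V(y)+yb-U(b)\in[0,\infty]
$$
be the gap in Fenchel's inequality. If $y=U'(a)$, then
$$D(y,b)=U(a)-U(b)+(b-a)U'(a).$$
As a function of $b$, this is strictly convex, vanishes at $a$, and tends to $\infty$ as $|b|\to\infty$. From $V(y)\ge U(b\pm h)-y(b\pm h)$ we obtain
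$$
U'(b+h)-\frac{D(y,b)}h\le y\le U'(b-h)+\frac{D(y,b)}h,\qquad h>0. \tag{9}
$$

Call a real random variable $G$ *regular* if $U(G)\in L^1$ and there are $C>0$ and $\rho_0\in L^1_+$ such that, almost surely,
$$
|U(I(y))|\le C\,D(y,G)+\rho_0\qquad\text{for all }y>0. \tag{10}
$$
For $G=0$ this is a form of the growth condition in [16, Corollary 4.2].

**LEMMA 2.1.** *Let $G$ be a real random variable with $U(G)\in L^1$.*

*(i) If $AE^*_{-\infty}(U)>1$, there is an $n$, depending only on $U$, such that $G$ is regular whenever $U(G-n)\in L^1$.*

*(ii) If $U((1+\varepsilon)G)^-\in L^1$ for some $\varepsilon>0$, then $G$ is regular.*

PROOF. We argue pointwise, writing $a=I(y)$, $b=G$ and $D=D(y,b)$.

The bound on $U(a)^+$ is common to both cases. Choose $\gamma<1$ and $a_0>0$ such that $aU'(a)\le\gamma U(a)$ for $a\ge a_0$. If $a\le a_0\vee b$, then $U(a)\le U(a_0)+|U(b)|$. Otherwise $a>b^+$, and
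$$
D\ge D(y,b^+)\ge(1-\gamma)U(a)-U(0)-|U(b)|.
$$

It remains to bound $U(a)^-$. In case (i), choose $n$ such that the infimum in (4) exceeds some $\gamma'>1$. If $(a,b)$ satisfies both constraints in (4), then $D\ge(\gamma'-1)|U(a)|-|U(b)|$. If it does not, then
$$U(a)^-\le|U(b-n)|+n(1+|U(b)|).$$

In case (ii), condition (1) gives $\gamma'>1$ and $a_1<0$ such that $V(y)=U(a)-aU'(a)\ge(\gamma'-1)|U(a)|$ for $a\le a_1$. Fenchel's inequality at $(1+\varepsilon)b$ gives
$$
\varepsilon V(y)\le(1+\varepsilon)\big(D+U(b)\big)+U((1+\varepsilon)b)^-.
$$
For $a>a_1$ we simply have $U(a)^-\le|U(a_1)|$. ∎

**LEMMA 2.2.** *If $G$ is regular, there are $p>1$ and $\rho\in L^1_+$ such that, almost surely, for all $y\ge0$, $\lambda>0$ and $b\in\mathbb R$,*
$$
D(\lambda y,G)+\rho\le(\lambda\vee\lambda^{-1})^p\big(D(y,G)+\rho\big), \tag{11}
$$
$$
y|b-G|\le2D(y,b)+2^{p+1}\big(D(y,G)+\rho\big). \tag{12}
$$

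PROOF. Both statements are trivial for $y=0$. For $y>0$,
$$
y\,\partial_yD(y,G)=y(G-I(y))=D(y,G)-U(I(y))+U(G).
$$
Take $p=1+C$ and $\rho=1+\rho_0+|U(G)|$. Then (10) gives $|y\,\partial_y\log(D(y,G)+\rho)|\le p$, and (11) follows by integration. Next,
$$
(1-\lambda)y(b-G)=D(y,b)-D(\lambda y,b)+D(\lambda y,G)-D(y,G)\le D(y,b)+D(\lambda y,G).
$$
Taking $\lambda=1/2$ and $\lambda=3/2$ and applying (11) proves (12). ∎

**REMARK 2.3.** Under the hypotheses of Theorem 1.1, for each $x$ there is an $X^0\in\mathcal K(x)$ such that $x+X^0-B$ is regular. If hedges exist, $X^0$ can be chosen to be a hedge.

In case (a), take any $X^0\in\mathcal K(x-n)$ and apply Lemma 2.1(i). In case (b), let $X^0$ be the variable given there. Concavity shows that $U(z+r(X^0-B))^-\in L^1$ for all $z\in\mathbb R$ and $0\le r<1+\varepsilon$, so Lemma 2.1(ii) applies with $\varepsilon/2$.

We shall also use two results on semimartingales. Here $\operatorname{Var}(A)$ denotes the total variation process of $A$.

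* *Barlow and Protter* [2, Theorem 1, with limit zero]. Let $N^k=M^k+A^k$ be the canonical decompositions of special semimartingales null at $0$. If $E[\sup_t|N^k_t|]\to0$ and $\sup_kE[\operatorname{Var}(A^k)_T]<\infty$, then $M^k\to0$ in the martingale space $\mathcal H^1$.
* *Mémin* [11]. The stochastic integrals with respect to $S$ form a complete space in the semimartingale topology. This topology is unchanged by an equivalent change of measure.

## 3. Proofs

Theorems 1.1 and 1.2 will follow from Lemma 3.1, Corollary 3.2 and Lemma 3.3. The hypotheses of Theorem 1.1 are in force throughout this section.

**LEMMA 3.1.** *For each $x$ there is a $(-\infty,\infty]$-valued random variable $\hat F_x$ such that $Y_x:=U'(\hat F_x)$ is integrable and, with $\hat X(x):=\hat F_x-x+B$:*

*(i) $E[D(Y_x,x+X-B)]\le u(x)-E[U(x+X-B)]$ for all $X\in\mathcal K(x)$.*

*(ii) Every maximizing sequence $(X_n)$ converges to $\hat X(x)$ in probability, and*
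$$Y_x(X_n-\hat X(x))\to0,\qquad U(x+X_n-B)\to U(\hat F_x)\qquad\text{in }L^1.$$

*(iii) There is a constant $c\ge0$ such that, for all $\delta\ge0$ and $X\in\mathcal K(x+\delta)$, the variable $Y_x(X-\hat X(x))$ is integrable, with expectation at most $c\delta$.*

**COROLLARY 3.2.** *Suppose that a hedge exists, and let $x\in\mathbb R$ and $Y,Y^k\in L^1_+$.*

*(i) We have $\Phi(Y)+xE[Y]\ge u(x)$, with equality for $Y=Y_x$. If $\Phi(Y^k)+xE[Y^k]\to u(x)$, then $Y^k\to Y_x$ in $L^1$.*

*(ii) If $\Phi(Y)<\infty$ and $E[Y]>0$, then $Y/E[Y]$ is the density of a measure in $\mathcal M^a$, and $Y_x>0$ a.s. on $\{Y>0\}$.*

*(iii) There are constants $p>1$ and $\kappa$, independent of $Y$, such that $\Phi(\lambda Y)+\kappa\le(\lambda\vee\lambda^{-1})^p(\Phi(Y)+\kappa)$ for all $\lambda>0$.*

PROOF OF LEMMA 3.1(i). For $t\in(0,1)$ put
$$
g_t(a,b)=U((1-t)a+tb)-(1-t)U(a)-tU(b).
$$
This is positive for $a\ne b$, and it increases when either argument moves away from the other. Also $g_t(a,b)/t\to D(U'(a),b)$ as $t\downarrow0$.

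Let $(X_n)$ be maximizing and $F_n=x+X_n-B$. Since $\mathcal K(x)$ is convex, $E[g_{1/2}(F_n,F_m)]\to0$ as $n,m\to\infty$. By monotonicity and compactness, $g_{1/2}$ is bounded away from zero on $\{|\arctan a-\arctan b|\ge\varepsilon\}$ for each $\varepsilon>0$. Hence $F_n$ converges in probability in $[-\infty,\infty]$. Interlacing two maximizing sequences shows that the limit $\hat F_x$ does not depend on the sequence.

Let $F=x+X-B$ with $X\in\mathcal K(x)$. From $E[U((1-t)F_n+tF)]\le u(x)$ we get
$$
\limsup_nE[g_t(F_n,F)]\le t\big(u(x)-E[U(F)]\big).
$$
Truncating $F_n$ to the interval $[F-k,F+k]$ can only decrease $g_t(F_n,F)$. Let $\hat F^k$ be the same truncation of $\hat F_x$. Fatou's lemma, applied as $n\to\infty$ and then as $t\downarrow0$, yields
$$
E[D(U'(\hat F^k),F)]\le u(x)-E[U(F)].
$$
Let $k\to\infty$ and apply Fatou's lemma again. By (9), the integrand tends to $\infty$ on $\{\hat F_x=-\infty\}$, so this event is null. Elsewhere it tends to $D(Y_x,F)$, which proves (i).

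Finally, take $X\in\mathcal K(x-2)$. By (9) and concavity,
$$Y_x\le U(F-1)-U(F-2)+D(Y_x,F),$$
so $Y_x\in L^1$. ∎

PROOF OF LEMMA 3.1(ii) AND (iii). Let $G=x+X^0-B$ be regular, as in Remark 2.3. By (i), $D(Y_x,G)\in L^1$ and $D(Y_x,F_n)\to0$ in $L^1$. By (12), the sequence $Y_x(F_n-G)$ is uniformly integrable. It therefore converges in $L^1$ to $Y_x(\hat F_x-G)$. The identity
$$
U(F_n)=U(G)+D(Y_x,G)+Y_x(F_n-G)-D(Y_x,F_n)
$$
now shows that $U(F_n)$ converges in $L^1$, necessarily to $U(\hat F_x)$. This proves (ii), and gives $E[U(\hat F_x)]=u(x)$.

For $X\in\mathcal K(x)$ and $F=x+X-B$ we have
$$
Y_x(X-\hat X(x))=D(Y_x,F)+U(F)-U(\hat F_x),
$$
so (i) gives (iii) for $\delta=0$. Now fix $X^1\in\mathcal K(x-1)$. If $X\in\mathcal K(x+\delta)$, then $(X+\delta X^1)/(1+\delta)\in\mathcal K(x)$ by concavity. Applying the case $\delta=0$ to this variable gives (iii) with $c=E[Y_x(\hat X(x)-X^1)]$. ∎

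PROOF OF COROLLARY 3.2(i). Let $X\in\mathcal K(x)$, $X^0\in\mathcal D$ and $t\in(0,1)$. For every $z$ there is a $z'$ such that
$$
z+(1-t)X+tX^0-B=(1-t)(x+X-B)+t(z'+X^0-B).
$$
Hence $(1-t)X+tX^0$ is a hedge. Taking $z=z'=x$ and $t\downarrow0$ shows that there is a maximizing sequence of hedges. Denote it by $(X_k)$, and put $F_k=x+X_k-B$.

By (6),
$$
\Phi(Y)+xE[Y]=\sup_{X\in\mathcal D}\big\{E[D(Y,x+X-B)]+E[U(x+X-B)]\big\}. \tag{13}
$$
This is at least $u(x)$. For $Y=Y_x$ it is at most $u(x)$, by Lemma 3.1(i).

Suppose that $\Phi(Y^k)+xE[Y^k]\to u(x)$. Then $D(Y^k,F_k)\to0$ in $L^1$ by (13). Apply (9) with $b=F_k$, let $k\to\infty$ along almost surely convergent subsequences, and let $h\downarrow0$. This gives $Y^k\to Y_x$ in probability. By (9) again,
$$
Y^k\le U'(F_1-h)+D(Y^k,F_1)/h.
$$
The first term is integrable for every $h$, because $X_1$ is a hedge. By (13), $\limsup_kE[D(Y^k,F_1)]<\infty$. Taking $h$ large shows that $(Y^k)$ is uniformly integrable. ∎

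PROOF OF COROLLARY 3.2(ii) AND (iii). Let $\Phi(Y)<\infty$. If $K\cdot S$ is bounded, then adding any real multiple of $(K\cdot S)_T$ to a hedge gives a hedge. Hence $E[Y(K\cdot S)_T]=0$. Take $K=1_\Lambda1_{(s\wedge\tau,t\wedge\tau]}e_i$, where $s<t$, $\Lambda\in\mathcal F_s$, $e_i$ is a coordinate vector and $S^\tau$ is bounded. This shows that $S$ is a local martingale under the measure with density $Y/E[Y]$.

By (13), $E[D(Y,F_k)]$ is bounded. On $\{Y>0,\ \hat F_x=\infty\}$ we have $D(Y,F_k)\to\infty$ in probability. By Fatou's lemma this event is null, which proves (ii).

For (iii) we may assume $\Phi(Y)<\infty$. Choose a hedge $X^0$ such that $G=X^0-B$ is regular. All integrands in (6) are integrable, and so is $Y(X-X^0)$ for $X\in\mathcal D$. Therefore
$$
\Phi(\lambda Y)=E[U(G)]+E[D(\lambda Y,G)]+\lambda\sup_{X\in\mathcal D}E[Y(X-X^0)],
$$
and the supremum lies in $[0,\infty)$. Now (11) gives (iii) with $\kappa=E[\rho-U(G)]$. ∎

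**LEMMA 3.3.** *If $\hat X(x)<\infty$ a.s., then $(H^n\cdot S)$ is Cauchy in the semimartingale topology for every maximizing sequence $(H^n)$.*

PROOF. Define $Q\sim P$ by $dQ/dP=Y_x/E[Y_x]$. It need not be a martingale measure. Write $\hat X=\hat X(x)$. After rescaling $c$, Lemma 3.1(iii) reads
$$
E_Q[X-\hat X]\le c\delta,\qquad X\in\mathcal K(x+\delta),\quad\delta\ge0. \tag{14}
$$
Put $X_n=(H^n\cdot S)_T$, $H=H^n$, $K=H^m$, $N=(H-K)\cdot S$ and
$$
\eta=E_Q|X_n-\hat X|+E_Q|X_m-\hat X|+1/n.
$$
By Lemma 3.1(ii), $\eta\to0$ as $n,m\to\infty$. All stopping times below take values in $[0,T]$.

*Step 1: $N$ is small at stopping times.* Given $\tau$, let $L=H+1_{\{N_\tau>0\}}1_{(\tau,T]}(K-H)$. Then (8) holds with constant $0$, and $(L\cdot S)_T\ge X_n\wedge X_m+N_\tau^+$. So $(L\cdot S)_T\in\mathcal K(x)$, and (14) gives $E_Q[N_\tau^+]\le\eta$. By symmetry,
$$
E_Q|N_\tau|\le2\eta. \tag{15}
$$
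Applying this at the exit times of bounded intervals shows that $\sup_{s\le\cdot}|N_s|$ is locally $Q$-integrable. Thus $N$ is special under $Q$, with canonical decomposition $N=M+A$.

Choose a predictable set $\Gamma$ such that $1_\Gamma\cdot A$ and $-1_{\Gamma^c}\cdot A$ are increasing. We mark integrals of $1_\Gamma$ by one prime and integrals of $1_{\Gamma^c}$ by two primes. Then $\operatorname{Var}(A)=2A'-A$.

*Step 2: the drift.* Fix $\delta>0$ and let
$$
\sigma=\inf\{t:\ |N_t|>\sqrt\eta\ \text{ or }\ |M'_t|\vee|M''_t|>\delta\}\wedge T.
$$
Let $\tau\le\sigma$ and $\Lambda=\{\omega:(\omega,\tau(\omega))\in\Gamma\}\in\mathcal F_\tau$. Before $\tau$ we have $N'\ge-\delta$ and $N''\le\delta$. On $\Lambda$ the process $N''$ does not jump at $\tau$, so $N''_\tau\le\delta$. Similarly, $N'_\tau\ge-\delta$ on $\Lambda^c$. Define
$$
L=(1_\Gamma H+1_{\Gamma^c}K)1_{[0,\tau]}+(1_\Lambda H+1_{\Lambda^c}K)1_{(\tau,T]}.
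$$
On $[0,\tau]$ we have $L\cdot S=K\cdot S+N'=H\cdot S-N''$. It follows that (8) holds on $[0,T]$ with constant $\delta$. Hence
$$
(L\cdot S)_T=X_m+N'_\tau+1_\Lambda(N_T-N_\tau)
$$
belongs to $\mathcal K(x+\delta)$. By (14), (15) and $E_Q|N_T|\le\eta$, the variable $N'_\tau$ is $Q$-integrable and $E_Q[N'_\tau]\le c\delta+4\eta$.

Take $\tau=\sigma\wedge\tau_j$, where $(\tau_j)$ is a localizing sequence with $M^{\tau_j}\in\mathcal H^1(Q)$. Then $E_Q[\operatorname{Var}(A)_\tau]=E_Q[2N'_\tau-N_\tau]$. Letting $j\to\infty$ gives
$$
E_Q[\operatorname{Var}(A)_\sigma]\le2c\delta+10\eta. \tag{16}
$$

*Step 3: the martingale part.* By (15), $E_Q[\sup_{t\le\sigma}|N_t|]\le\sqrt\eta+2\eta$. In view of (16), the theorem of Barlow and Protter shows that $M^\sigma\to0$ in $\mathcal H^1(Q)$ as $n,m\to\infty$ with $\delta$ fixed. The same then holds for $(M')^\sigma$ and $(M'')^\sigma$.

On $\{\sigma<T\}$, either $|N_\sigma|\ge\sqrt\eta$ or $|M'_\sigma|\vee|M''_\sigma|\ge\delta$. The first event has $Q$-probability at most $2\sqrt\eta$, and the probability of the second tends to $0$. So $Q(\sigma<T)\to0$. Davis's inequality and (16) now give
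$$
\limsup_{n,m\to\infty}\ \sup_{|\theta|\le1}E_Q\Big[1\wedge\sup_t|(\theta\cdot N)_t|\Big]\le2c\delta,
$$
where $\theta$ ranges over predictable processes. Since $\delta$ is arbitrary, the lemma follows. ∎

PROOF OF THEOREM 1.1. By Lemma 3.1(ii), $\hat X(x)$ belongs to $\mathcal X_U(x)$ and is optimal. Let $X$ be any optimizer, with approximations $F_k\le x+X_k-B$. Then $(X_k)$ is maximizing, so $U(x+X-B)\le U(\hat F_x)$. The expectations agree, and hence $X=\hat X(x)$. This proves (i).

If $U(\infty)=\infty$, integrability of $U(\hat F_x)$ forces $\hat X(x)<\infty$. The rest of (ii) follows from Lemma 3.3 and Mémin's theorem. Interlacing shows that the limit process is the same for all maximizing sequences. ∎

PROOF OF THEOREM 1.2(i)–(iii). Put $y(x)=E[Y_x]$. Since $E[U(\hat F_{x_0})]<U(\infty)$, we have $y(x_0)>0$. Corollary 3.2(ii), applied to $Y_{x_0}$, then gives $y(x)>0$ for all $x$. By Corollary 3.2(i),
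$$
u(x)\le\Phi(Y_z)+xy(z)=u(z)+(x-z)y(z),\qquad x,z\in\mathbb R. \tag{17}
$$
So $y(z)$ is a supergradient of $u$ at $z$, and is therefore locally bounded. As $z\to x$, the right side of (17) tends to $u(x)$, whence $Y_z\to Y_x$ in $L^1$. Thus $y(\cdot)$ is continuous, and $u$ is continuously differentiable with $u'=y(\cdot)>0$.

If $u'(x)=u'(z)$, equality holds in (17), so $Y_x=Y_z$. Then $\hat F_x=\hat F_z$, so $u(x)=u(z)$ and $x=z$. Hence $u$ is strictly concave.

By Corollary 3.2(ii), $v(y)=\inf\{\Phi(Y):Y\in L^1_+,\ E[Y]=y\}$. Corollary 3.2(iii) gives
$$
v(\lambda y)+\kappa\le(\lambda\vee\lambda^{-1})^p\big(v(y)+\kappa\big). \tag{18}
$$
Since $v(y(x_0))<\infty$ and $u(x)\le v(y)+xy$ for all $x$ and $y$, the function $v$ is finite on $(0,\infty)$. The same inequality then forces $u'(\infty)=0$ and $u'(-\infty)=\infty$. So $u'$ is a homeomorphism from $\mathbb R$ onto $(0,\infty)$.

For $y=u'(x)$, Corollary 3.2(i) shows that $v(y)=u(x)-xy$, and that $dQ_y/dP=Y_x/y$ defines the unique minimizer in (7). Thus $v$ is the conjugate of $u$ and $v'=-(u')^{-1}$, which gives the stated properties of $v$. Parts (ii) and (iii) follow from the continuity of $x\mapsto Y_x$ and Corollary 3.2(ii), (iii).

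It remains to check the elasticity of $u$. Differentiating (18) from both sides at $\lambda=1$ gives $y|v'(y)|\le p(v(y)+\kappa)$, that is,
$$
|x|u'(x)\le p\big(u(x)+\kappa-xu'(x)\big).
$$
Hence $AE_{-\infty}(u)\ge p/(p-1)$, and $AE_{+\infty}(u)\le p/(p+1)$ if $u(\infty)=\infty$. If $u(\infty)<\infty$, then $xu'(x)\to0$ as $x\to\infty$. Monotone convergence with a fixed hedge gives $u(\infty)=U(\infty)>0$, so in this case $AE_{+\infty}(u)=0$. ∎

PROOF OF THEOREM 1.2(iv) AND (v). Hedges are $Q_y$-integrable, and some sequence of hedges is maximizing. Lemma 3.1(ii), (iii) therefore give $\hat X(x)\in L^1(Q_y)$ and
$$
E_{Q_y}[\hat X(x)]=\sup_{X\in\mathcal D}E_{Q_y}[X]=-\beta(Q_y). \tag{19}
$$
Together with (iii) and $v'(y)=-x$, this proves (iv).

Under the assumption of (v), part (ii) gives $Q_y\sim P$, so $\hat X(x)$ is finite. Let $Q\in\mathcal M_\Phi$ have density $Z$, and let $X_n=(H^n\cdot S)_T$ be maximizing. By Fenchel's inequality,
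$$
ZX_n\ge U(x+X_n-B)-\big(V(Z)-ZB\big)-xZ.
$$
The right side converges in $L^1$, so $(X_n^-)$ is uniformly $Q$-integrable and converges in $L^1(Q)$. Along a subsequence it is dominated by some $\zeta\in L^1(Q)$. The $Q$-supermartingales $H^n\cdot S$ are then bounded below by $-E_Q[\zeta\mid\mathcal F_t]$. By the conditional Fatou lemma, their limit $\hat H\cdot S$ is a $Q$-supermartingale. The last assertion follows from (19). ∎

## 4. Counterexamples

The sufficiency statements in Theorem 1.3 follow from Theorems 1.1 and 1.2. We now prove necessity. As in the counterexamples of [10, 16], the first construction exploits long intervals on which $U$ is nearly linear. The second uses a claim of the kind found in [5, Example 3.6].

PROOF OF THEOREM 1.3(i), NECESSITY. Suppose that $AE^*_{-\infty}(U)=1$. For $n\ge3$ put $\theta=2^{-n}$. By (4) there are $a_n<b_n$ such that $\ell_n=b_n-a_n$ and $m_n=-U(a_n)$ satisfy
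$$
\ell_n\ge\theta^{-2},\qquad m_n\ge\theta^{-2}(1+|U(b_n)|),\qquad \ell_nU'(a_n)\le(1+\theta^2)m_n.
$$
Let $c_n=b_n-\theta\ell_n$. By concavity,
$$
\theta\ell_nU'(c_n)\ge U(b_n)-U(c_n)\ge(1-\theta^2)m_n-(1-\theta)\ell_nU'(a_n)\ge(\theta-2\theta^2)m_n.
$$
Consequently
$$
(1-2\theta)m_n\le\ell_nU'(c_n)\le\ell_nU'(a_n)\le(1+\theta^2)m_n. \tag{20}
$$
If $|z|\le1/\theta$, then $c_n+z\in[b_n-2\theta\ell_n,b_n]$, so
$$
|U(c_n+z)|\le|U(b_n)|+2\theta\ell_nU'(a_n)\le3\theta m_n. \tag{21}
$$

Put $p_n=1/m_n$ for $n\ge3$, $p_2=1-\sum_{n\ge3}p_n$ and $c_2=0$. By (20), $y_0:=\sum_{n\ge2}p_nU'(c_n)$ is finite. Let $S$ be a Brownian motion under a measure $Q$, with its augmented filtration. Choose a partition $(A_n)_{n\ge2}$ with $Q(A_n)=q_n:=p_nU'(c_n)/y_0$. On $A_n$ set $dP/dQ=p_n/q_n$ and $B=-c_n$.

Then $Y:=U'(-B)=y_0\,dQ/dP$. By (21), $U(z-B)\in L^1$ for every $z$. If $F\le x+X-B$ with $X\in\mathcal K$ and $U(F)\in L^1$, then $E_Q[X]\le0$ gives
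$$
E[U(F)]+E[D(Y,F)]\le E[U(-B)]+xy_0. \tag{22}
$$
In particular, (3) holds with $x_0=0$.

Fix $x\in(-1/y_0,0)$ and let $s_n=|x|/q_n$. The bounded variable $X_n=-x-s_n1_{A_n}$ has $Q$-mean zero, so it lies in $\mathcal K$ by martingale representation. By (20), $s_n/\ell_n\to|x|y_0<1$. Hence $c_n-s_n\ge a_n$ for large $n$, and
$$
E[U(x+X_n-B)]\ge E[U(-B)]-p_ns_nU'(a_n)\longrightarrow E[U(-B)]+xy_0.
$$
Thus $u(x)=E[U(-B)]+xy_0$.

Suppose that $X\in\mathcal X_U(x)$ were optimal. By (22), its approximations would satisfy $E[D(Y,F_k)]\to0$, so $F_k\to-B$ in probability. This would give $u(x)=E[U(-B)]$, contradicting $x<0$. ∎

PROOF OF THEOREM 1.3(ii), NECESSITY. By part (i), it suffices to treat the case in which (5) fails. Fix $n$ and put $h=1/(2n)$. Writing $U(z-1)/U(z)$ as a product of $2n$ ratios shows that $U(w-h)/U(w)$ is unbounded as $w\to-\infty$. If $U(w+h)\le-1$, the mean value theorem gives $c\in(w,w+h)$ with $U'(c)\le2n|U(w)|$. Then
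$$
1+|U(c)|+U'(c)\le(2+2n)|U(w)|,\qquad U(c-1/n)\le U(w-h).
$$
We can therefore choose $c_n$ such that $U(c_n-1/n)\le-2^nr_n$, where $r_n=1+|U(c_n)|+U'(c_n)$.

Let $\Omega=\{0,1,2,\dots\}$, with probabilities $p_n=2^{-n-1}/r_n$ for $n\ge1$ and $p_0=1-\sum_{n\ge1}p_n$. The filtration is trivial and $S$ is constant before $T$. At $T$ the price falls by $1$ in state $0$ and rises by $1$ otherwise. Put $B(0)=0$ and $B(n)=-c_n$.

Holding $\vartheta$ shares gives expected utility
$$
p_0U(x-\vartheta)+\sum_{n\ge1}p_nU(x+\vartheta+c_n).
$$
This is finite for $\vartheta\ge-x$ and equals $-\infty$ otherwise. Its right derivative at $\vartheta=-x$ is $\sum_{n\ge1}p_nU'(c_n)-p_0U'(2x)$, which is negative for sufficiently negative $x$. For such $x$ the position $\vartheta=-x$ is optimal, and it follows that (3) holds.

The negative derivative equals $E[U'(x+\hat X-B)(S_T-S_0)]$, where $\hat X=-x(S_T-S_0)$. So the marginal utility of this optimizer is not a multiple of a martingale density. ∎

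**EXAMPLE 4.1** (Condition (a) does not follow from (1)). Let $r=n^{-2}$ on $J_n=[-2^n-n,-2^n]$ for $n\ge1$, and $r=1$ elsewhere. Define
$$
U'(x)=\exp\Big(\int_x^0r\Big),\qquad U(x)=2-\int_x^\infty U'.
$$
This function is strictly concave and continuously differentiable, has $U'(-\infty)=\infty$, and equals $2-e^{-x}$ for $x\ge0$. Consider
$$
w(x):=\frac{2-U(x)}{U'(x)}=\int_x^\infty\exp\Big(-\int_x^sr\Big)ds.
$$
The complement of $\bigcup_nJ_n$ contributes at most $1$ to the integral, and each $J_n$ meeting $[x,\infty)$ contributes at most $n$. Hence $w(x)=O(\log^2|x|)$ as $x\to-\infty$, and $AE_{-\infty}(U)=\infty$.

Now take $b=-2^n$ and $a=b-n$. We have $w(b)\le1+n^2\exp(n-2^{n-1})$, so $1+|U(b)|=O(U'(b))$. Since $U'(a)=e^{1/n}U'(b)$, it follows that $|U(a)|\sim nU'(b)\sim(b-a)U'(a)$. These pairs show that $AE^*_{-\infty}(U)=1$.

**EXAMPLE 4.2** (The correction is needed). Let $U(x)=2-e^{-x}$ and $t_k=T(1-2^{-k})$. The first asset starts at $S^1_0=1$ and is initially *active*. If it is still active just before $t_k$, $k\ge1$, it freezes at its current value with probability $2^{-k}$. Otherwise, with equal probabilities, it either doubles and stays active, or falls permanently to $0$. The second asset is $S^2_t=\xi1_{\{t=T\}}$, where $\xi$ is an independent fair sign.

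With the natural filtration, $S$ is locally bounded and $P\in\mathcal M^e$. Let $R_k$ be the event that the first asset is active after $t_k$. Then
$$
P(R_k)=2^{-k}\pi_k,\qquad \pi_k=\prod_{j=1}^k(1-2^{-j})\downarrow\pi_\infty>0.
$$
For admissible $H$, let $X=(H\cdot S)_T$, and let $w_k$ be the value of $(H\cdot S)_{t_k}$ on $R_k$. Stopping at $t_k$ on $R_k$ leaves a martingale on a finite tree. So $E[X1_{R_k^c}]=-w_kP(R_k)$, and
$$
E[X]=-\pi_\infty\lim_k2^{-k}w_k. \tag{23}
$$
In particular, $E[S^1_T]=1-\pi_\infty$.

If the asset freezes at $t_{k+1}$, then $S^1_T=2^k$ and $X=w_k+h_k\xi$ for a constant $h_k$. Each of these two outcomes has probability at least $\pi_\infty4^{-k-1}$. If $X$ is a hedge for $B$, then $E[e^{B-X}]<\infty$, so $B-X\le Ck$ on both outcomes for some $C$ and all $k\ge1$. For each of the following claims, (b) holds with $X=S^1_T-1$.

First let $B=S^1_T$. Every hedge has $w_k\ge2^k-Ck$, so (23) gives $\beta(P)=\pi_\infty$. Jensen's inequality yields $u(x)=U(x-1)$, attained by $\hat X(x)=S^1_T-1$. Hence $Q_y=P$ and $\beta(Q_y)>0$. The optimal gains process $S^1-1$ is a strict local martingale under $Q_y$.

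Next let $B=\xi S^1_T$. Every hedge has $w_k+h_k\ge2^k-Ck$, and $w_k-h_k$ is bounded below by admissibility. By (23), $E[X]\le-\pi_\infty/2$, so
$$u(x)\le U(x-\pi_\infty/2).$$
On the other hand, under every $Q\in\mathcal M^a$ the variable $S^1_T$ is integrable and $\mathcal F_{T-}$-measurable, and $E_Q[\xi\mid\mathcal F_{T-}]=0$. Hence $E_Q[B]=0$. By Jensen's inequality, the dual problem without $\beta$ has value $V(y)$, whose conjugate is $U(x)>u(x)$. The uncorrected problem therefore has a duality gap, while by Theorem 1.2 problem (7) has none.

## References

[1] Ansel, J.-P. and Stricker, C. (1994). Couverture des actifs contingents et prix maximum. *Ann. Inst. H. Poincaré Probab. Statist.* **30** 303–315.

[2] Barlow, M. T. and Protter, P. (1990). On convergence of semimartingales. *Séminaire de Probabilités XXIV. Lecture Notes in Math.* **1426** 188–193.

[3] Biagini, S. and Černý, A. (2011). Admissible strategies in semimartingale portfolio selection. *SIAM J. Control Optim.* **49** 42–72.

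[4] Biagini, S. and Černý, A. (2020). Convex duality and Orlicz spaces in expected utility maximization. *Math. Finance* **30** 85–127.

[5] Biagini, S., Frittelli, M. and Grasselli, M. (2011). Indifference price with general semimartingales. *Math. Finance* **21** 423–446.

[6] Cox, A. M. G. and Hobson, D. G. (2005). Local martingales, bubbles and option prices. *Finance Stoch.* **9** 477–492.

[7] Delbaen, F., Grandits, P., Rheinländer, T., Samperi, D., Schweizer, M. and Stricker, C. (2002). Exponential hedging and entropic penalties. *Math. Finance* **12** 99–123.

[8] Delbaen, F. and Schachermayer, W. (1994). A general version of the fundamental theorem of asset pricing. *Math. Ann.* **300** 463–520.

[9] Kardaras, C. (2013). On the closure in the Emery topology of semimartingale wealth-process sets. *Ann. Appl. Probab.* **23** 1355–1376.

[10] Kramkov, D. and Schachermayer, W. (1999). The asymptotic elasticity of utility functions and optimal investment in incomplete markets. *Ann. Appl. Probab.* **9** 904–950.

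[11] Mémin, J. (1980). Espaces de semi martingales et changement de probabilité. *Z. Wahrsch. Verw. Gebiete* **52** 9–39.

[12] Owari, K. (2011). A note on utility maximization with unbounded random endowment. *Asia-Pacific Financial Markets* **18** 89–103.

[13] Owen, M. P. (2002). Utility based optimal hedging in incomplete markets. *Ann. Appl. Probab.* **12** 691–709.

[14] Owen, M. P. and Žitković, G. (2009). Optimal investment with an unbounded random endowment and utility-based pricing. *Math. Finance* **19** 129–159.

[15] Rásonyi, M. (2018). On utility maximization without passing by the dual problem. *Stochastics* **90**. arXiv:1702.00982.

[16] Schachermayer, W. (2001). Optimal investment in incomplete markets when wealth may become negative. *Ann. Appl. Probab.* **11** 694–734.

[17] Schachermayer, W. (2003). A super-martingale property of the optimal portfolio process. *Finance Stoch.* **7** 433–456.
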